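# HOW FAST DOES SCRAMBLED NET QUADRATURE BECOME NORMAL?

Claude

*Autonomous unpublished manuscript*

All $(0,m,s)$ nets in base $b$ give the same variance under Owen's scrambling. We ask whether they also approach normality at the same speed, and which nets are slowest. Let $n=b^m$, let $s\ge2$ be fixed, and let the integrand have Hölder continuous mixed partials, that of order $s$ not being identically zero. For $(0,m,s)$ nets, and for digital $(t,m,s)$ nets with $t$ fixed, the Kolmogorov distance to normality is at most of order $1/\log n$ if $s=2$, $\log\log n/(\log n)^2$ if $s=3$, and $1/(\log n)^2$ if $s\ge4$. The first $n$ points of the Sobol', Faure and Niederreiter sequences attain these orders for every such integrand, as do all digital $(t,m,2)$ nets with $t$ fixed. In contrast, for all but a vanishing fraction of $(0,m,2)$ nets the distance is bounded by a negative power of $n$.

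*AMS subject classifications.* Primary 62E20; secondary 60F05, 65C05.

*Key words and phrases.* Berry–Esseen bound, Edgeworth expansion, kurtosis, quasi-Monte Carlo, scrambled net.

## 1. Introduction.

Let $f$ be a real function on $[0,1]^s$ with integral $\mu$. Owen (1995) proposed to estimate $\mu$ by the average $\hat\mu$ of $f$ over a scrambled $(t,m,s)$ net of $n=b^m$ points. Write

$$\sigma^2=\operatorname{Var}(\hat\mu),\qquad W=\frac{\hat\mu-\mu}{\sigma},\qquad d(W)=\sup_z|P(W\le z)-\Phi(z)|.$$

For smooth $f$, the variance is $O(m^{s-1}b^{-3m})$ [Owen (1997b, 2008)]. When $t=0$ it does not depend on which net is scrambled [Owen (1997a)].

Loh (2003) proved that $d(W)\to0$ when $t=0$. He obtained the bound $O((\log m/m)^{1/2})$ for a truncated version of $W$, and doubted that the resulting logarithmic rate was optimal. Basu and Mukherjee (2017) repaired the variance lower bound used in that argument and extended the theorem to geometric nets, again with $t=0$. The surveys of Owen (2025, 2026) report a central limit theorem only for $t=0$. For the different, linear, scramble, Pan and Owen (2024) bounded the skewness by $O(n^\epsilon)$ under a variance assumption and noted that the kurtosis diverges. We know of no published lower bound for $d(W)$ when $s\ge2$.

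This article asks how the speed of convergence depends on the net. The answer involves

$$\rho_m=\frac1{m^2}\sum_{k=1}^mk^{2-s}\asymp\begin{cases}m^{-1},&s=2,\\ m^{-2}\log m,&s=3,\\ m^{-2},&s\ge4.\end{cases}\tag{1}$$

Section 2 describes the nets and the smooth, nondegenerate integrands that we treat, and Section 3 decomposes $W$. In Section 4, Theorem 1 gives an Edgeworth expansion and the bound $d(W)=O(\rho_m)$ for all $(0,m,s)$ nets and all digital nets with $t$ fixed. Theorem 2 shows that $d(W)\asymp\rho_m$ for the Sobol', Faure and Niederreiter nets. The standard constructions are therefore as slow as any net in this class. In Section 5, Theorem 3 shows that almost all $(0,m,2)$ nets have a polynomial rate, although no digital one does. Technical estimates are collected in the Appendix.

An example shows where the slowness comes from. For the Hammersley net in base 2 and $f=(x_1-\frac12)(x_2-\frac12)$, each leading term of the nested ANOVA decomposition is a product of two independent sums of random signs. Such a term does not become normal, and there are only $m$ of them to average. In higher dimensions there are about $m^{s-1}$ leading terms, but for the standard nets many of them share a factor. This sharing comes from the Frobenius map, and it stops the rate from improving beyond $s=4$.

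We borrow the multiresolution analysis from Owen (1997a). The cutoff at a level of order $\log m$, and the sorting of fourth moments by pairings in each coordinate, come from Loh (2003). The terms below the cutoff, which he could discard, turn out to determine the rate when $s\ge4$. Controlling multilinear forms by fourth moments and contraction norms goes back to de Jong (1990) and Nualart and Peccati (2005). Within a fixed Gaussian chaos, Nourdin and Peccati (2015) showed that the third and fourth cumulants give the exact rate. Our expansion is in that spirit but is proved directly.

The following notation is used throughout. The standard normal distribution function and density are $\Phi$ and $\phi$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of a unit cube. Constants in $O$, $\lesssim$ and $\asymp$ may depend on $b,s,t$ and $f$, but not on $m$, the net or the cutoff $L$ introduced below. All estimates are for large $m$. For a random variable $X$, we write $X=O_*(a)$ if $(E|X|^p)^{1/p}\le C_pa$ for every $1\le p<\infty$.

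## 2. Balanced nets, Niederreiter nets and scrambling.

Fix integers $b\ge2$, $s\ge2$ and $t\ge0$. We regard $x\in[0,1]$ as a string of base $b$ digits $x^{(1)},x^{(2)},\dots$. For a vector $u$ of nonnegative integers, put $|u|=\sum_ju_j$ and $u_j^-=\max(u_j-1,0)$. Inequalities between vectors are coordinatewise. A *cell of shape $u$* is an elementary interval obtained by prescribing the first $u_j$ digits of coordinate $j$ for each $j$.

DEFINITION. Points $A_1,\dots,A_n$, $n=b^m$, form a $(t,m,s)$ net if every cell of volume $b^{t-m}$ holds $b^t$ of them. The net is *balanced* if any two occupied cells of the same shape hold equally many points.

Every $(0,m,s)$ net is balanced. A net is *digital* if the digits are identified with the elements of a field $\mathbb F_b$, the points are indexed by $\mathbb F_b^m$, and each digit is a linear function of the index. Digital nets are balanced because the nonempty fibers of a linear map have equal size.

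DEFINITION. Let $p_1,\dots,p_s\in\mathbb F_b[z]$ be distinct monic irreducible polynomials of degrees $\delta_j$. For each $j$ and $c\ge1$, let the polynomials $y_{j,i}$ with $\lceil i/\delta_j\rceil=c$ be linearly independent modulo $p_j$. A *generalized Niederreiter net* has one point for each polynomial $q$ of degree less than $m$. Digit $i$ of its coordinate $j$ is the coefficient of $z^{-1}$ in the expansion of $qy_{j,i}/p_j^{\lceil i/\delta_j\rceil}$ in powers of $z^{-1}$.

These are digital nets with $t=\sum_j(\delta_j-1)$. They include the first $b^m$ points of the Sobol', Faure and Niederreiter sequences [Tezuka (1993); Dick and Pillichshammer (2010), Section 8.1].

A *node of level $k\ge1$* is a one-dimensional cell of length $b^{1-k}$. Attach an independent uniform permutation of the digits to every node in every coordinate. The map $\Pi_j$ transforms digit $k$ of $x_j$ by the permutation at the level $k$ node containing $x_j$. Then $\Pi=(\Pi_1,\dots,\Pi_s)$ permutes the cells of each shape, and

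$$\hat\mu=\frac1n\sum_{i=1}^nf(\Pi A_i).$$

Let $\mathcal F_w$ be generated by the permutations of levels at most $w_j$ in coordinate $j$, $1\le j\le s$.

DEFINITION. Let $\partial^Jf$ be the derivative taken once in each coordinate of $J$. We call $f$ *admissible* if, for some $\beta\in(0,1]$, all $\partial^Jf$, $J\subseteq\{1,\dots,s\}$, exist and are $\beta$-Hölder on $[0,1]^s$, and $g=\partial^{\{1,\dots,s\}}f$ is not identically zero.

This is Loh's hypothesis with Hölder continuity also required of the lower mixed partials, as in Basu and Mukherjee (2017). From now on $f$ is admissible and the net is balanced.

## 3. Nested ANOVA decomposition with coarse and fine levels.

Let $M_w$ average a function or measure over the cells of shape $w$, and put

$$P_u=\sum_{u^-\le w\le u}(-1)^{|u|-|w|}M_w.$$

The $P_u$ project onto mutually orthogonal spaces $H_u$ of dimension $d_u\asymp b^{|u|}$, and $M_w=\sum_{u\le w}P_u$. The space $H_u$ is invariant under composition with $\Pi$ and under multiplication by functions constant on cells of shape $u^-$. The same symbols will be used for subsets of the coordinates.

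Let $\nu$ be the empirical distribution of the unscrambled net, and set

$$D_w=M_w\nu,\qquad T_u=P_u\nu,\qquad f_u=P_uf.$$

Thus $\int\psi\,d\nu=\langle\psi,T_u\rangle$ for $\psi\in H_u$.

LEMMA 1. (i) *If $0<|u|\le m-t$, then $T_u=0$. If $|u|\ge m-t$, then $\|T_u\|^2\le\|D_u\|_\infty\le b^{|u|-m+t}$.*

(ii) *If a cell $\mathcal E$ has shape at most $u^-$, then $\|T_u1_{\mathcal E}\|^2=\nu(\mathcal E)\|T_u\|^2$.*

(iii) *If $|w|=m+1$, some $u\le w$ with $|u|>m-t$ has $\|T_u\|^2\ge(t+1)^{-s}$.*

PROOF. Part (i) follows from the net property and $\|T_u\|\le\|D_u\|$. By balance, $D_w$ takes only one nonzero value. Hence

$$\|T_u1_{\mathcal E}\|^2=\sum_{u^-\le w\le u}(-1)^{|u|-|w|}\|D_w1_{\mathcal E}\|^2=\nu(\mathcal E)\sum_{u^-\le w\le u}(-1)^{|u|-|w|}\|D_w\|_\infty,$$

which gives (ii). In (iii), the density $D_w$ is supported on a set of volume at most $1/b$. So $\sum_{0\ne u\le w}\|T_u\|^2\ge b-1$, and at most $(t+1)^s$ terms are nonzero. $\square$

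The first part of the next lemma is a conditional form of the variance formula of Owen (1997a).

LEMMA 2. *Let $h_u,\psi_u\in H_u$ for $u\ne0$. The variables $\langle h_u\circ\Pi,\psi_u\rangle$ are centered and uncorrelated. If $w\le u^-$ and $|w|\le m-t$, then*

$$E[\langle h_u\circ\Pi,T_u\rangle^2\mid\mathcal F_w]=\|h_u\|^2\|T_u\|^2/d_u.\tag{2}$$

*Moreover,*

$$\sum_u\langle h_u\circ\Pi,\psi_u\rangle=O_*\Big(\Big(\sum_ub^{-|u|}\|h_u\|_\infty^2\|\psi_u\|^2\Big)^{1/2}\Big).\tag{3}$$

PROOF. Split each inner product into integrals over the cells $\mathcal E$ of shape $u^-$. Such a piece is labeled, in each coordinate with $u_j\ge1$, by a node of level $u_j$. It depends on $\Pi_j$ only through that node and its ancestors, and it averages to zero over the permutation at that node. This proves the first assertion.

Group the pieces by their label in one coordinate and order the labels by level, with level $0$ first. The partial sums form a martingale. For martingale increments $\xi_i$ and $p\ge2$, Burkholder's and Minkowski's inequalities give $\|\sum\xi_i\|_{L^p}^2\le C_p\sum\|\xi_i\|_{L^p}^2$. Apply this in each coordinate in turn. Since a piece is at most $\|h_u\|_\infty\operatorname{vol}(\mathcal E)^{1/2}\|\psi_u1_{\mathcal E}\|$ in absolute value, (3) follows.

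Now let $x$ lie in the cell $\mathcal E$ of shape $w$. The quantity $E[h_u(\Pi x)h_u(\Pi x')\mid\mathcal F_w]$ vanishes unless $x,x'$ share a cell of shape $u^-$. In that case it equals $(1-b)^{-i}\|h_u1_{\Pi\mathcal E}\|^2/\operatorname{vol}(\mathcal E)$, where $i$ counts the coordinates $j$ in which digit $u_j$ differs. The kernel of $P_u$ is $d_u(1-b)^{-i}$ on the same set of pairs and zero elsewhere. So the left side of (2) is

$$\sum_{\mathcal E}\frac{\|h_u1_{\Pi\mathcal E}\|^2\|T_u1_{\mathcal E}\|^2}{d_u\operatorname{vol}(\mathcal E)}.$$

Lemma 1(ii) and $\nu(\mathcal E)=\operatorname{vol}(\mathcal E)$ finish the proof. $\square$

Let $e_k(x)=x^{(k)}-(b-1)/2$. Given an integer $L\ge1$ and a shape $u$, let $J=\{j:u_j\le L\}$ and let $K$ be its complement. Define

$$g_K=M_{(L,\dots,L)}\partial^Kf,\qquad f_u^L=(P_{u_J}g_K)\prod_{j\in K}b^{-u_j}e_{u_j}(x_j)\in H_u.$$

LEMMA 3. *We have $\|f_u\|_\infty+\|f_u^L\|_\infty\lesssim b^{-|u|}$ and $\|f_u-f_u^L\|_\infty\lesssim b^{-|u|-\beta L}$.*

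PROOF. In one variable and for $k\ge1$, $P_k\psi(x)=\int\Lambda_k(x,y)\psi'(y)\,dy$ with $\Lambda_k(\cdot,y)=P_k1_{[y,1]}$. This kernel is bounded by 1 and vanishes unless $x,y$ share a node of level $k$. Taking $\psi(x)=x$ gives $\int\Lambda_k(x,y)\,dy=b^{-k}e_k(x)$. Therefore

$$f_u(x)=\int_{[0,1]^s}\partial^{\{j:u_j>0\}}f(y)\prod_{j:u_j>0}\Lambda_{u_j}(x_j,y_j)\,dy.$$

The same formula gives $f_u^L$ if the derivative is first averaged over cells of side $b^{-L}$ in the coordinates of $K$. That changes the derivative by $O(b^{-\beta L})$. $\square$

If all $u_j>L$, then $\|f_u^L\|=b^{-|u|}((b^2-1)/12)^{s/2}\|M_{(L,\dots,L)}g\|$. We may therefore fix $L_0$ so that, whenever $\min_ju_j>L_0$ and $L\ge L_0$,

$$\|f_u^{L_0}\|\gtrsim b^{-|u|},\qquad\max\{\|f_u-f_u^{L_0}\|,\|f_u^L-f_u^{L_0}\|\}\le\tfrac12\|f_u^{L_0}\|.\tag{4}$$

The series $f=\sum f_u$ converges uniformly, so $\hat\mu-\mu=\sum_{u\ne0}\langle f_u\circ\Pi,T_u\rangle$ and

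$$\sigma^2=\sum_{u\ne0}\|f_u\|^2\|T_u\|^2/d_u\asymp m^{s-1}b^{-3m}.\tag{5}$$

The upper bound comes from Lemmas 1(i) and 3. For the lower bound, apply Lemma 1(iii) and (4) to the $\asymp m^{s-1}$ shapes $w$ with $|w|=m+1$ and $\min_jw_j>L_0+t$. Each $u$ serves at most $(t+1)^s$ of them.

Now let $L_0\le L\le(m-t)/s$. Call a level $k$ *coarse* if $k\le L$ and *fine* if $L<k\le2m$. A vector is fine if all its entries are. Put $\mathcal C=\mathcal F_{(L,\dots,L)}$ and

$$Y_u=\frac{\langle f_u^L\circ\Pi,T_u\rangle}{\sigma},\qquad\tilde W=\sum_{0\ne u\le(2m,\dots,2m)}Y_u,\qquad\tau_u=\frac{b^{m-|u|}}{m^{(s-1)/2}}1\{|u|>m-t\}.$$

The sum of $\tau_u^2$ over all $u$ with prescribed entries on a set $J\ne\{1,\dots,s\}$ is $O(m^{-\#J})$. By (3) and (5), for any set $\mathcal U$ of nonzero shapes,

$$\sum_{u\in\mathcal U}Y_u=O_*\Big(\Big(\sum_{u\in\mathcal U}\tau_u^2\Big)^{1/2}\Big),\qquad W-\tilde W=O_*(b^{-\beta L}).\tag{6}$$

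For a node $I$ of fine level $k$ in coordinate $j$, and for $u_j=k$, define $Y_{u,I}$ by restricting $T_u$ to $\{x_j\in I\}$. By Lemma 1(ii), the first bound in (6) holds for the $Y_{u,I}$ with $\tau_u^2$ multiplied by $\nu\{x_j\in I\}\le b^{-L}$. Any sum of the $Y_{u,I}$ over $u$ is thus $O_*(\lambda_I)$, where

$$\lambda_I^2=\nu\{x_j\in I\}\sum_{u:u_j=k}\tau_u^2,\qquad\sum_{I\text{ fine}}\lambda_I^3\lesssim b^{-L/2}.\tag{7}$$

Put $\gamma=b(b+1)/12$ and $\eta_j=\gamma^{-1/2}\sum_{k\text{ fine}}b^{k/2}e_k\circ\Pi_j$. Choose an orthonormal basis of $\bigoplus_{k\text{ fine}}H_k$ with $b-1$ elements supported on each node. The coefficients of $\eta_j$ are bounded and centered, with identity covariance matrix. Those at a node depend only on the permutation at that node. We have

$$\tilde W=\sum_{J\ne\{1,\dots,s\}}\Big\langle F_J,\bigotimes_{j\in K}\eta_j\Big\rangle,\qquad F_J=\frac{\gamma^{\#K/2}}{\sigma}\sum_ub^{-3|u_K|/2}\int\big((P_{u_J}g_K)\circ\Pi\big)T_u\,dx_J.\tag{8}$$

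Here $K$ is the complement of $J$, and $u$ runs over the shapes that are coarse on $J$ and fine on $K$. Each $F_J$ is $\mathcal C$-measurable, and its summand with index $u$ lies in $H_{u_K}$.

The squared norm of any partial sum in $F_J$ is the conditional variance, given $\mathcal C$, of the corresponding sum of the $Y_u$. So (6) and (7) also bound the norms of these partial sums and of their parts at a node. Together with (2), this gives

$$\|F_J\|=O_*((L/m)^{\#J/2}),\qquad\|F_\varnothing\|\text{ is nonrandom}.\tag{9}$$

Write $R_j=\|F_{\{j\}}\|^2$. Denote a point by $(x,y)$, with $x$ its first coordinate, and take $K=\{2,\dots,s\}$. Put $\bar T_v=\sum_{k\le L}T_{(k,v)}$ and $\Gamma_{v,\mathcal E}(x,x')=\int_{\mathcal E}\bar T_v(x,y)\bar T_v(x',y)\,dy$. By orthogonality,

$$R_1=\frac{\gamma^{s-1}}{\sigma^2}\sum_{v\text{ fine}}b^{-3|v|}\sum_{\mathcal E}\iint g_K(\Pi_1x,\Pi\mathcal E)\,g_K(\Pi_1x',\Pi\mathcal E)\,\Gamma_{v,\mathcal E}(x,x')\,dx\,dx',\tag{10}$$

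where $\mathcal E$ runs over the cells of shape $(L,\dots,L)$ in the variable $y$.

Finally, write $\tilde W=U+Z$, where $U$ collects the terms with $u_1\le L$. Let $\mathcal G$ be generated by $\mathcal C$ and $\Pi_2,\dots,\Pi_s$. Then $U$ is $\mathcal G$-measurable. Given $\mathcal G$, the variable $Z$ is a sum of independent centered terms $Z_I=O_*(\lambda_I)$, one for each fine node of the first coordinate. Put $V=E(Z^2\mid\mathcal G)$.

## 4. The exact rate.

Let $\kappa=EW^4-3$, and let $\rho_m$ be as in (1).

THEOREM 1. *Fix $b$, $s\ge2$, $t$ and an admissible $f$. Uniformly over balanced $(t,m,s)$ nets in base $b$, as $m\to\infty$, we have $EW^3=o(\rho_m)$, $\kappa=O(\rho_m)$ and*

$$\sup_z\Big|P(W\le z)-\Phi(z)+\frac{\kappa}{24}(z^3-3z)\phi(z)\Big|=o(\rho_m).\tag{11}$$

*In particular, $d(W)=O(\rho_m)$.*

THEOREM 2. *Suppose in addition that the nets are generalized Niederreiter nets, or that $s=2$ and the nets are digital. Then there are constants $0<c<C$ such that, for all large $m$,*

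$$c\rho_m\le\kappa\le C\rho_m,\qquad c\rho_m\le d(W)\le C\rho_m.$$

For both theorems we take

$$L=\lceil(10s/\beta)\log_bm\rceil,\qquad\varepsilon^2=\rho_m^{1/2}+L/m.\tag{12}$$

Then $b^{-\beta L}\le m^{-10s}$ and $\varepsilon^5=o(\rho_m)$. Let $\tilde\kappa=E\tilde W^4-3(E\tilde W^2)^2$. The next three propositions are proved in the Appendix.

PROPOSITION 1. *Under the assumptions of Theorem 1, $E\tilde W^3=O(L^{3s}m^{-3})$.*

PROPOSITION 2. *Under the assumptions of Theorem 1, $\tilde\kappa=O(\rho_m)$ and $V=1+O_*(\varepsilon^2)$.*

PROPOSITION 3. *Under the assumptions of Theorem 2, $\tilde\kappa\gtrsim\rho_m$.*

PROOF OF THEOREM 1. By (6), the first four moments of $W$ and $\tilde W$ differ by $O(m^{-10s})$. The claims about $EW^3$ and $\kappa$ follow from Propositions 1 and 2.

Let $\xi$ be an independent standard normal variable. Proposition 2 gives $P(V<1/2)=O(\varepsilon^5)$. On $\{V\ge1/2\}$, apply the Berry–Esseen theorem conditionally on $\mathcal G$. By (7),

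$$\sup_z|P(\tilde W\le z)-P(U+\sqrt V\xi\le z)|\lesssim\varepsilon^5+b^{-L/2}.\tag{13}$$

Let $\mathrm{He}_r$ be the monic Hermite polynomials. For real $a$ and $\theta\ge-1$, let $\mu_r(a,\theta)=E\,\mathrm{He}_r(a+\sqrt{1+\theta}\,\xi)$. For $r=1,\dots,4$ these equal $a$, $a^2+\theta$, $a^3+3a\theta$ and $a^4+6a^2\theta+3\theta^2$. Uniformly in $z,a,\theta$,

$$P(a+\sqrt{1+\theta}\,\xi\le z)=\Phi(z)-\phi(z)\sum_{r=1}^4\frac{\mu_r(a,\theta)}{r!}\mathrm{He}_{r-1}(z)+O(|a|^5+|\theta|^{5/2}).\tag{14}$$

For $|a|+|\theta|^{1/2}\le1/2$ this is Taylor's formula, since the left side satisfies $\partial_\theta=\frac12\partial_a^2$. Otherwise the error term dominates every other term.

Substitute $a=U$ and $\theta=V-1$, and take expectations. Since $U=O_*(\varepsilon)$ by (6), the error is $O(\varepsilon^5)$. By (7), the third and fourth cumulants of $Z$ given $\mathcal G$ are $O_*(b^{-L/2})$. Hence

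$$E\mu_r(U,V-1)=E\,\mathrm{He}_r(\tilde W)+O(b^{-L/2}),\qquad r\le4.$$

The right side is $o(\rho_m)$ for $r\le3$ and $\kappa+o(\rho_m)$ for $r=4$. With (13), this proves (11) for $\tilde W$ in place of $W$. The approximating function has a bounded derivative, and $P(|W-\tilde W|>m^{-3})=O(m^{-3})$ by (6). So (11) holds for $W$. $\square$

PROOF OF THEOREM 2. Proposition 3 and (6) give $\kappa\gtrsim\rho_m$. Evaluate (11) at $z=1$. $\square$

REMARK. For the nets of Theorem 2 and fixed $z>\sqrt3$, the interval $\hat\mu\pm z\sigma$ eventually covers $\mu$ with less than its nominal probability. By (11), the deficit is $\kappa(z^3-3z)\phi(z)/12+o(\rho_m)$, which has exact order $\rho_m$. This applies to the usual 95% and 99% levels.

## 5. Typical nets in the plane.

We count two $(0,m,2)$ nets as the same if their points agree to $m$ digits. There are then finitely many nets, and by (5) and the proof of Lemma 1(ii) they all have the same $\sigma^2$. The digital ones have $d(W)\asymp1/\log n$ by Theorem 2.

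THEOREM 3. *Fix $b\ge2$. There are sets $\mathcal N_m$, containing all but a fraction $O(n^{-1/480})$ of the $(0,m,2)$ nets in base $b$, with the following property. For every admissible $f$ on $[0,1]^2$ with Hölder exponent $\beta$,*

$$d(W)=O(n^{-\beta/480})\qquad\text{uniformly over }\mathcal N_m.$$

Here we use Section 3 with $L=\lfloor m/15\rfloor$. The following proposition is proved in the Appendix.

PROPOSITION 4. *There are sets $\mathcal N_m$ of the stated size, not depending on $f$, on which the following hold for every realization of $\Pi$. The integral operator $\mathsf F$ with kernel $F_\varnothing$ has norm $O(b^{-L/8})$, and each of $R_1,R_2$ is within $O(b^{-L})$ of a nonrandom number.*

PROOF OF THEOREM 3. Put $\delta=b^{-\beta L/8}$. By (8), $U=\langle F_{\{1\}},\eta_2\rangle$ and $V=\|\mathsf F\eta_2+F_{\{2\}}\|^2$. The vector $\eta_2$ consists of independent, bounded, centered blocks of size $b-1$. Hence

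$$\operatorname{Var}(V\mid\mathcal C)\lesssim\|\mathsf F^*\mathsf F\|_{\rm HS}^2+\|\mathsf F^*F_{\{2\}}\|^2\le\|\mathsf F\|_{\rm op}^2(\|F_\varnothing\|^2+R_2).$$

Also $E(V\mid\mathcal C)=\|F_\varnothing\|^2+R_2$. So (9) and Proposition 4 give $E|V-EV|+E|R_1-ER_1|\lesssim\delta$, while $EV+ER_1=E\tilde W^2=1+O(\delta)$.

For a sum of independent centered variables, the characteristic function at $\theta$ differs from that of the normal law with the same variance by at most a constant times $|\theta|^3$ times the sum of the third absolute moments. Apply this to $Z$ given $\mathcal G$, and replace $V$ by $EV$. Then apply it to $U$ given $\mathcal C$, and replace $R_1$ by $ER_1$. By (6) and (7),

$$|Ee^{i\theta W}-e^{-\theta^2/2}|\lesssim(|\theta|+|\theta|^3)\delta.$$

Esseen's smoothing inequality on $|\theta|\le\delta^{-1/4}$ yields $d(W)\lesssim\delta^{1/4}\lesssim n^{-\beta/480}$. $\square$

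REMARK. We have not tried to optimize the exponent. We do not know whether any sequence of $(0,m,s)$ nets with $s\ge3$ has a polynomial rate.

## APPENDIX

Except in the proof of Proposition 4, $L$ is given by (12).

PROOF OF PROPOSITION 1. Consider $E(Y_uY_vY_w)$. If some fine level occurs exactly once among $u_j,v_j,w_j$, the expectation is zero by (8). If it occurs three times, the expectation equals $\sum_IE(Y_{u,I}Y_{v,I}Y_{w,I})=O(b^{-L/2}\tau_u\tau_v\tau_w)$. Since $\sum\tau_u\lesssim m^{(s-1)/2}$, these triples contribute $O(m^{-3})$.

In the remaining triples every fine entry is shared by exactly two shapes, and we use the bound $O(\tau_u\tau_v\tau_w)$. Let $K_{uv},K_{uw},K_{vw}$ be the disjoint sets of coordinates in which the respective pairs share a fine entry. These sets and all coarse entries can be fixed in $O(L^{3s})$ ways.

If one set, say $K_{vw}$, is empty, a nonzero term has $|u|\ge2(m-t-sL)$. The total of such terms is exponentially small in $m$. If none is empty, then $s\ge3$, and $|u|,|v|,|w|$ determine the sum of the fine entries on each set. This leaves at most $(2m)^{s-3}$ choices. The total is $O(L^{3s}m^{s-3-3(s-1)/2})=O(L^{3s}m^{-3})$. $\square$

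The next lemma is the source of the sum in (1).

LEMMA 4. *Let $N\ge m-t$ and $1\le k\le N$. If $\psi$ is a function of $a$ of the coordinates and lies in $\bigoplus_{|v|\le N-k}H_v$, then*

$$\int\psi^2\,d\nu\lesssim b^{N-m}(N/k)^{a-1}\|\psi\|^2.$$

PROOF. Round the first $a-1$ entries of $v$ up to multiples of $\lceil k/s\rceil$, which adds at most $k$ to $|v|$. Then raise the last entry until the sum is $N$. This assigns to $v$ one of $O((N/k)^{a-1})$ shapes $w\ge v$. Accordingly $\psi$ is an orthogonal sum of that many functions $\psi_w$, each constant on the cells of shape $w$. Lemma 1(i) gives $\int\psi_w^2\,d\nu\le b^{N-m+t}\|\psi_w\|^2$. Now apply the Cauchy–Schwarz inequality. $\square$

Let $A$ be a nonempty proper subset of the arguments of a function $F$. Regard $F$ as the kernel of an operator between functions of the arguments in $A$ and functions of the others. Write $\|F\|_{A,\rm op}$ for its largest singular value and $\|F\|_{A,4}$ for the $\ell^4$ norm of its singular values. Both are norms, and $\|F\|_{A,4}^4\le\|F\|_{A,\rm op}^2\|F\|^2$.

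LEMMA 5. *For every such $A$,*

$$\|F_\varnothing\|_{A,\rm op}^2\lesssim\frac1{mL^{s-2}},\qquad\|F_\varnothing\|_{A,4}^4\lesssim\frac1{m^2}\sum_{L<k\le m}k^{2-s},\qquad\|F_J\|_{A,\rm op}=O_*(L^sm^{-\#J/2-1/4}).$$

PROOF. Let $a=\#A$, $a'=s-a$ and $h=g_{\{1,\dots,s\}}\circ\Pi$, a bounded function. Then

$$F_\varnothing=\frac{\gamma^{s/2}}{\sigma}\sum_{N>m-t}b^{-3N/2}\sum_{k+l=N}B_{k,l},$$

where $B_{k,l}$ is the sum of $hT_u$ over fine $u$ with $|u_A|=k$ and $|u|=N$. Counting shapes gives $\|B_{k,l}\|^2\lesssim b^{N-m}k^{a-1}l^{a'-1}$. On the two sums of spaces $H_v$ between which $B_{k,l}$ acts, its bilinear form is $\int h\psi\psi'\,d\nu$. By Lemma 4 and Cauchy–Schwarz,

$$\|B_{k,l}\|_{A,\rm op}^2\lesssim b^{2(N-m)}(N/l)^{a-1}(N/k)^{a'-1}\le b^{2(N-m)}(N/L)^{s-2}.$$

Consequently

$$\|B_{k,l}\|_{A,4}^4\lesssim b^{3(N-m)}N^{s-2}(l/k)^{a'-a}\le b^{3(N-m)}N^{2s-4}\min(k,l)^{2-s}.$$

For fixed $N$, the blocks $B_{k,l}$ have mutually orthogonal domains and mutually orthogonal ranges. The singular values of their sum are therefore those of the blocks. Also $k,l>L$. Sum over $N$ by the triangle inequality, using $\sigma^{-1}b^{-3N/2}\asymp m^{-(s-1)/2}b^{-3(N-m)/2}$. Both series converge geometrically in $N-m$, and the first two bounds follow.

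For the third, split (8) according to $u_J$ and $N=|u|$. Each part is again block diagonal, with at most $N$ blocks indexed by $|u_A|$. A block involves at most $N^{s-\#J-2}$ shapes, so by (6) its $L^2$ norm is $O_*(b^{m-N}N^{(s-\#J-2)/2}m^{-(s-1)/2})$. Taking the maximum over the blocks multiplies the $L^p$ bound by at most $N^{1/4}$ when $p\ge4$. Sum over $N$ and the $O(L^s)$ values of $u_J$. $\square$

A *diagram* has vertices $1,\dots,4$ carrying proper subsets $J_1,\dots,J_4$ of $\{1,\dots,s\}$. For each coordinate $j$, the vertices $i$ with $j\notin J_i$ are matched in pairs by edges labeled $j$. The *value* of the diagram is found by multiplying the four functions $F_{J_i}$, identifying the $j$th arguments along each edge labeled $j$, and integrating. A diagram is *interior* if all $J_i$ are empty.

We shall use the following consequence of Cauchy–Schwarz, applied one index at a time. If every summation index in a product of arrays occurs in at least two factors, the sum is at most the product of their $\ell^2$ norms. Put $S=E(\tilde W^2\mid\mathcal C)=\sum_J\|F_J\|^2$.

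LEMMA 6. (i) *Up to errors $O_*(b^{-L/2})$, the quantity $E(\tilde W^4\mid\mathcal C)-3S^2$ is the sum of the values of all connected diagrams, and $\operatorname{Var}(V\mid\mathcal C)$ is the sum over some of them.*

(ii) *A connected diagram that is not interior has value $O_*(\rho_m/L)$.*

(iii) *A connected interior diagram has value $O(m^{-2}\sum_{L<k\le m}k^{2-s})$. If $s\le3$, these values sum to at least $6\|F_\varnothing\|_{\{1\},4}^4$.*

PROOF. (i) Expand the fourth power of (8), and express the moments of the coefficients of each $\eta_j$ through cumulants. The terms using only covariances are the diagrams. The disconnected diagrams sum to $3S^2$.

All cumulants involved are bounded and vanish unless their indices belong to one node. In a term containing a cumulant of order three or four, fix its node $I$ and sum over all other indices. The result is bounded by a constant times a product of four norms. At least three of these are $O_*(\lambda_I)$, and the other is $O_*(1)$. By (7), the total is $O_*(b^{-L/2})$.

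Similarly, $E(V^2\mid\mathcal C)=E(Z^2Z'^2\mid\mathcal C)$, where $Z'$ uses an independent copy of $\eta_1$. This produces the diagrams in which coordinate 1 has the pairing $\{1,2\},\{3,4\}$. The disconnected ones sum to $E(V\mid\mathcal C)^2$.

(ii) Each $j$ lies in an even number of the $J_i$. If $\sum\#J_i=2$, we may take $J_1=J_2=\{j\}$ and $J_3=J_4=\varnothing$. After relabeling, a nonempty set $A\not\ni j$ of coordinates has the pairing $\{1,3\},\{2,4\}$. Integrate along these edges first. By Lemma 5 and (9), the absolute value is at most

$$\|F_\varnothing\|_{A,\rm op}^2\|F_{\{j\}}\|^2=O_*(m^{-2}L^{3-s})=O_*(\rho_m/L).$$

If $\sum\#J_i\ge4$, choose two adjacent vertices and let $A$ be the set of labels joining them. By connectedness, $A$ does not exhaust the arguments of one of them. Integrate along these edges first, using the operator norm at that vertex and $L^2$ norms at the other three. The value is $O_*(L^{3s}m^{-9/4})$, which suffices.

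(iii) The three pairings of four vertices divide the coordinates into three classes, at least two of them nonempty. Let $A$ be a nonempty class. Integrating over its edges leaves two copies of a symmetric kernel of squared norm $\|F_\varnothing\|_{A,4}^4$. The value is their inner product after a permutation of the arguments. So it is at most $\|F_\varnothing\|_{A,4}^4$ in absolute value, and equals this number if only two classes are nonempty. Lemma 5 gives the upper bound.

For $s=2$ there are six diagrams, each of value $\|F_\varnothing\|_{\{1\},4}^4$. For $s=3$ there are six of value $\|F_\varnothing\|_{\{j\},4}^4$ for each $j$. The remaining six are each at least $-\|F_\varnothing\|_{\{2\},4}^4$. $\square$

Lemma 6 gives

$$\tilde\kappa=3\operatorname{Var}(S)+E(\text{sum of the connected interior diagrams})+O(\rho_m/L),\tag{15}$$

and (9) gives

$$S=\text{constant}+\sum_jR_j+O_*(L^2/m^2).\tag{16}$$

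For $0\le k\le L$, let $G_k$ be the part of $F_{\{1\}}$ with $u_1=k$. For fine $k$, let $G_k(y)=\int F_\varnothing(x,y)P_k\eta_1(x)\,dx$. In both cases

$$\langle G_k,\eta_2\otimes\dots\otimes\eta_s\rangle=\sum_{v\text{ fine}}Y_{(k,v)}.\tag{17}$$

Put $\mathcal H_k=\mathcal F_{(k,L,\dots,L)}$. For $k\ge1$, the function $G_k$ has conditional mean zero given $\mathcal H_{k-1}$. Let $C_k$ be its conditional covariance operator.

LEMMA 7. *We have $\operatorname{Var}(R_1)\lesssim\rho_m$. Moreover, for $1\le k\le L$,*

$$\operatorname{Var}(R_1)\ge2E\|C_k\|_{\rm HS}^2-O(b^{-k}m^{-2}).$$

PROOF. Since $\|G_k\|^2=\sum_vE(Y_{(k,v)}^2\mid\mathcal C)$ for $k\le L$, (2) shows that $\|G_0\|^2$ and $E(\|G_k\|^2\mid\mathcal H_{k-1})$ are nonrandom.

For $1\le k\le L$, split the integral over $x$ in (8) into nodes of level $k$. This gives $G_k=\sum_I\zeta_I$, where the $\zeta_I$ are independent and centered given $\mathcal H_{k-1}$. With $G_{<k}=\sum_{i<k}G_i$, the variable $R_1-ER_1$ is the sum over $1\le k\le L$ of the martingale differences

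$$\Delta_k=\sum_{I\ne I'}\langle\zeta_I,\zeta_{I'}\rangle+\sum_I\big(\|\zeta_I\|^2-E(\|\zeta_I\|^2\mid\mathcal H_{k-1})\big)+2\langle G_{<k},G_k\rangle.\tag{18}$$

The multiplier $h=(P_kg_K)\circ\Pi$ in (8) is $O(b^{-k})$. Cauchy–Schwarz and Lemma 1(ii) then give

$$\|\zeta_I\|^2\lesssim b^{-k}\sum_v\tau_{(k,v)}^2\lesssim b^{-k}/m.$$

Hence $\operatorname{tr}C_k\lesssim1/m$, and the second term of (18) has mean square $O(b^{-k}m^{-2})$. If $C_I$ is the conditional covariance of $\zeta_I$, the first term has mean square

$$2E\sum_{I\ne I'}\operatorname{tr}(C_IC_{I'})=2E\|C_k\|_{\rm HS}^2-O(b^{-k}m^{-2}).$$

It is orthogonal to the other two terms, which are conditionally sums of functions of single permutations. This proves the lower bound.

For a function $\psi(y)$, let $\psi_l$ be the sum of $P_v\psi$ over fine $v$ with $|v|=l$. As $h1_IP_v\psi\in H_{(k,v)}$,

$$\langle\zeta_I,\psi\rangle=\frac{\gamma^{(s-1)/2}}{\sigma}\sum_{l>m-t-k}b^{-3l/2}\int h\,1_I(x)\psi_l(y)\,d\nu.$$

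By Cauchy–Schwarz, the squares of the last integral, summed over $I$, are $O(b^{-3k}\int\psi_l^2\,d\nu)$. Lemma 4 with $N=k+l$ now yields

$$\Big(\sum_I\langle\zeta_I,\psi\rangle^2\Big)^{1/2}\lesssim(mk^{s-2})^{-1/2}\sum_{l>m-t-k}b^{(m-k-l)/2}\|\psi_l\|.\tag{19}$$

It follows that $\|C_k\|_{\rm op}\lesssim m^{-1}k^{2-s}$, and so $\|C_k\|_{\rm HS}^2\le\|C_k\|_{\rm op}\operatorname{tr}C_k\lesssim m^{-2}k^{2-s}$.

For $\psi=G_{<k}$, (6) gives $E\|\psi_l\|^2\lesssim\sum_i\sum_{|v|=l}\tau_{(i,v)}^2\lesssim1/m$. Thus (19) also gives $E\langle G_{<k},G_k\rangle^2\lesssim m^{-2}k^{2-s}$. Altogether $E\Delta_k^2\lesssim m^{-2}k^{2-s}$. Sum over $k$. $\square$

PROOF OF PROPOSITION 2. Lemma 7 applies to each coordinate. The bound on $\tilde\kappa$ therefore follows from (15), (16) and Lemma 6(iii).

Lemma 6 also gives $\operatorname{Var}(V\mid\mathcal C)=O_*(\rho_m)$. Given $\mathcal C$, the variable $V$ is a sum of functions each depending on at most $2s$ independent uniform permutations. For such sums, hypercontractivity bounds the $L^p$ norm by $C(p,s,b)$ times the $L^2$ norm [O'Donnell (2014), Theorem 10.21]. Hence $V-E(V\mid\mathcal C)=O_*(\rho_m^{1/2})$. Finally, (6) and (9) give

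$$E(V\mid\mathcal C)=\|F_\varnothing\|^2+O_*(L/m)=1+O_*(L/m).\qquad\square$$

The algebraic structure of the nets enters through the next lemma.

LEMMA 8. *Let the net be as in Theorem 2, with $k\ge1$ and $k+l\le m+1$. Put $\Theta(x,y)=\sum_vT_{(k,v)}(x,y)$, summed over fine $v$ with $|v|=l$. The functions $\Theta(x,\cdot)$ span a space of dimension $O(k^{s-2})$.*

PROOF. Fix a nontrivial additive character $\chi$ of $\mathbb F_b$. Call $\ell=(\ell_1,\dots,\ell_s)$ a *relation of type $u$* if $\ell_j$ is a linear form in the digits of $x_j$ whose last nonzero coefficient is at position $u_j$, and $\sum_j\ell_j$ vanishes on the net. By orthogonality of characters,

$$T_u(x_1,\dots,x_s)=\sum_{\ell\text{ of type }u}\prod_j\chi(\ell_j(x_j)).$$

It suffices to show that only $O(k^{s-2})$ distinct forms $\ell_1$ occur in $\Theta$. If $s=2$, there is at most one $v$, and the number of relations is $\|T_u\|^2\le b^{t+1}$.

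For a generalized Niederreiter net, put $c_j=\lceil u_j/\delta_j\rceil$. To a form $\ell_j$ with coefficients $\ell_{j,i}$, associate the polynomial $r_j$ defined by

$$\sum_i\frac{\ell_{j,i}\,y_{j,i}}{p_j^{\lceil i/\delta_j\rceil}}\equiv\frac{r_j}{p_j^{c_j}}\pmod{\mathbb F_b[z]},\qquad\deg r_j<\delta_jc_j.$$

The linear independence of the $y_{j,i}$ makes $\ell_j\mapsto r_j$ injective. Write $\sum_jr_j/p_j^{c_j}=r/\prod_jp_j^{c_j}$. For a relation, the coefficients of $z^{-1},\dots,z^{-m}$ in this fraction vanish. So $\deg r\le\sum_j\delta_jc_j-m-1\le t$, and there are at most $b^{t+1}$ choices of $r$. Moreover,

$$r_1\equiv r\prod_{j\ge2}p_j^{-c_j}\pmod{p_1^{c_1}}.\tag{20}$$

Let $Q$ be a power of $b$ with $k\le Q<bk$, and let $a=b^{\delta_1}-1$. For $j\ge2$, $p_1$ divides $p_j^a-1$. By the Frobenius identity, $p_1^Q$ divides $(p_j^a-1)^Q=p_j^{aQ}-1$. The right side of (20) therefore depends on $v$ only through the residues of its entries modulo $aQ\prod_j\delta_j=O(k)$. The $s-1$ entries have a fixed sum, so there are $O(k^{s-2})$ residue vectors. $\square$

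LEMMA 9. *Let the net be as in Theorem 2. For each integer $k^*$ with $L_0+t<k^*\le m/2$, some $k\in[k^*-t,k^*]$ satisfies $E\|C_k\|_{\rm HS}^2\gtrsim m^{-2}k^{2-s}$.*

PROOF. There are $\gtrsim m^{s-2}$ shapes $w$ with $|w|=m+1$, $w_1=k^*$ and $w_j>L+t$ for $j\ge2$. By Lemma 1(iii) and the pigeonhole principle, there exist $k\in[k^*-t,k^*]$ and $l$ with $m-t<k+l\le m+1$ such that

$$\sum_{v\in\mathcal V}\|T_{(k,v)}\|^2\gtrsim m^{s-2},\qquad\mathcal V=\{v\text{ fine}:|v|=l\}.$$

Let $G'$ be the projection of $G_k$ on $\bigoplus_{v\in\mathcal V}H_v$. With $\Theta$ as in Lemma 8 and $g^\circ=M_{(L_0,\dots,L_0)}g$, put

$$G^\circ(y)=\frac{\gamma^{(s-1)/2}}{\sigma}b^{-k-3l/2}\int(g^\circ\circ\Pi)(x,y)\,e_k(\Pi_1x)\,\Theta(x,y)\,dx.$$

This is $G'$ with $f_u^{L_0}$ in place of $f_u^L$. Both functions are independent of $\eta_2,\dots,\eta_s$. Pairing them with $\eta_2\otimes\dots\otimes\eta_s$ as in (17), and using (2), (4) and (5), we obtain

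$$E\|G^\circ\|^2=\sum_{v\in\mathcal V}\frac{\|f_{(k,v)}^{L_0}\|^2\|T_{(k,v)}\|^2}{\sigma^2d_{(k,v)}}\gtrsim\frac1m,\qquad E\|G'-G^\circ\|^2\le\frac14E\|G^\circ\|^2.$$

The function $G^\circ$ lies in the span of the $1_{\mathcal E}\Theta(x,\cdot)$, where $\mathcal E$ has shape $(L_0,\dots,L_0)$. This is a nonrandom subspace of $\bigoplus_{v\in\mathcal V}H_v$, of dimension $O(k^{s-2})$ by Lemma 8. Let $\mathsf Q$ be the projection onto it. The triangle inequality gives

$$E\operatorname{tr}(\mathsf QC_k)=E\|\mathsf QG'\|^2\ge\tfrac14E\|G^\circ\|^2\gtrsim1/m.$$

Since $\operatorname{tr}(\mathsf QC_k)\le(\operatorname{rank}\mathsf Q)^{1/2}\|C_k\|_{\rm HS}$, the lemma follows. $\square$

PROOF OF PROPOSITION 3. We distinguish two cases.

*Case 1.* Let $s\le3$. Let $\mathsf F$ be the operator with kernel $F_\varnothing(x,y)$, acting on functions of $y$. For fine $k$ we have $C_k=\mathsf F^*P_k\mathsf F$. These operators are positive and sum to $\mathsf F^*\mathsf F$. Hence, by Lemma 9,

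$$E\|F_\varnothing\|_{\{1\},4}^4\ge\sum_{k\text{ fine}}E\|C_k\|_{\rm HS}^2\gtrsim m^{-2}\sum_{L+t<k\le m/2}k^{2-s}\gtrsim\rho_m.$$

Now use (15) and Lemma 6(iii).

*Case 2.* Let $s\ge4$. The connected interior diagrams are $O(m^{-2}/L)$, so by (15) we need $\operatorname{Var}(S)\gtrsim m^{-2}$. Take for $k^*$ a sufficiently large constant. Lemmas 7 and 9 then give $\operatorname{Var}(R_1)\gtrsim m^{-2}$, because $k^{2-s}$ dominates $b^{-k}$.

Digitwise addition of a point of the net preserves $\nu$, and hence every $T_u$. Since $sL\le m-t$, the net has a point whose first $L$ digits vanish in coordinate 1 and take any prescribed values in the other coordinates. It follows that $\Gamma_{v,\mathcal E}$ in (10) does not depend on $\mathcal E$. Reindexing the sum over $\mathcal E$ shows that $R_1$ is a function of $\Pi_1$ alone.

The same argument applies to each coordinate, so $R_1,\dots,R_s$ are independent. Thus $\operatorname{Var}(\sum_jR_j)\gtrsim m^{-2}$, and (16) completes the proof. $\square$

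PROOF OF PROPOSITION 4. Here $s=2$, $t=0$ and $L=\lfloor m/15\rfloor$. Probabilities and expectations in this proof refer to a uniformly chosen net.

*Step 1.* We describe the nets by permutations, in the manner of the recursive construction of Leobacher, Pillichshammer and Schell (2015). A cell $\mathcal B$ of shape $(m-j-1,j)$ holds $b$ points. Their digits satisfy

$$y^{(j+1)}=\omega_{\mathcal B}(x^{(m-j)})\tag{21}$$

for a unique permutation $\omega_{\mathcal B}$. Conversely, given arbitrary permutations, (21) determines the first $m$ digits of $y$ recursively from those of $x$. Step $j$ maps the cells of shape $(m-j,j)$ bijectively to those of shape $(m-j-1,j+1)$, so the result is a net. For a uniform net, the $\omega_{\mathcal B}$ are therefore independent and uniform.

Let $u\le(m,m)$ and $|u|=m+r$ with $r\ge1$. Then $D_u(x,y)$ is $b^r$ times the indicator that (21) holds for $m-u_1\le j<u_2$. Consequently $ET_u=0$ and $|T_u|\le2b^r$. The restriction of $T_u$ to a cell of shape $u-(r,r)$ depends only on the $\omega_{\mathcal B}$ with $\mathcal B$ inside that cell. Its restrictions to different such cells are therefore independent.

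*Step 2.* Let $u$ be fine with $1\le r=|u|-m\le L$, so that $u\le(m,m)$. Suppose $u_1\le u_2$; otherwise interchange the coordinates. For intervals $\mathcal E$ of length $b^{-L}$, put

$$\Xi_{\mathcal E}(x,x')=\int_{\mathcal E}T_u(x,y)T_u(x',y)\,dy,\qquad\theta_u^2=\sum_{\mathcal E}\|\Xi_{\mathcal E}\|.$$

If $h$ is constant on cells of shape $(L,L)$, composing the operator with kernel $hT_u$ with its adjoint shows that its norm is at most $\|h\|_\infty\theta_u$.

By Step 1, the product of $T_u$ over the four points $\{x,x'\}\times\{y,y'\}$ has mean zero unless $x,x'$ agree to $u_1-r$ digits or $y,y'$ agree to $u_2-r$ digits. Since $u_1>L$ and $u_2\ge m/2\ge2L$,

$$E\|\Xi_{\mathcal E}\|^2\lesssim b^{-2L}b^{5r-L},\qquad E\theta_u\lesssim b^{(5r-L)/4}.$$

There are $O(m)$ shapes for each $r$. Markov's inequality shows that, except with probability $O(mb^{-L/8})$,

$$\sum_ub^{-3r/2}\theta_u\le b^{-L/8}.\tag{22}$$

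The shapes with $r>L$ contribute $O(m^{1/2}b^{-L})$ to $\|\mathsf F\|_{\rm op}$ by Lemma 1(i). So (22) implies $\|\mathsf F\|_{\rm op}\lesssim b^{-L/8}$.

*Step 3.* In (10), $\bar T_v=D_{(L,v)}-D_{(L,v-1)}$, which vanishes if $v\le m-L$. If $v>m$, distinct points lie in distinct nodes of level $v$ in the second coordinate. Every cell of shape $(L,L)$ holds $b^{m-2L}$ points. Hence $\Gamma_{v,\mathcal E}(x,x')$ is a constant, independent of $\mathcal E$, times the indicator that $x,x'$ agree to $L$ digits. The corresponding term of (10) does not depend on $\Pi$.

Let $m-L<v\le m$. By Step 1, the restrictions of $\bar T_v$ to the horizontal strips of height $b^{L-m}$ are independent, and $|\bar T_v|\le b^L$. Thus $b^L\Gamma_{v,\mathcal E}(x,x')$ is an average of $b^{m-2L}$ independent variables bounded by $b^{2L}$.

The uniform law on nets is invariant under scrambling. So the mean $\bar\Gamma_v(x,x')$ of this average does not depend on $\mathcal E$, and it is unchanged when any realization of $\Pi_1$ is applied to both arguments. By Hoeffding's inequality and a union bound,

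$$|b^L\Gamma_{v,\mathcal E}(x,x')-\bar\Gamma_v(x,x')|\le b^{-4L}\qquad\text{for all such }v,\mathcal E,x,x',\tag{23}$$

except with probability at most $2Lb^{3L}\exp(-b^{m-14L}/2)$. Replacing $\Gamma_{v,\mathcal E}$ by $b^{-L}\bar\Gamma_v$ for these $v$ makes (10) independent of $\Pi$. Under (23), the change is $O(\sigma^{-2}b^{-3(m-L)}b^{-4L})=O(b^{-L})$.

Let $\mathcal N_m$ consist of the nets satisfying (22), (23), and (23) with the coordinates interchanged. These conditions do not involve $f$, and they fail with probability $O(n^{-1/480})$. $\square$

## REFERENCES

BASU, K. and MUKHERJEE, R. (2017). Asymptotic normality of scrambled geometric net quadrature. *Ann. Statist.* **45** 1759–1788.

DE JONG, P. (1990). A central limit theorem for generalized multilinear forms. *J. Multivariate Anal.* **34** 275–289.

DICK, J. and PILLICHSHAMMER, F. (2010). *Digital Nets and Sequences.* Cambridge Univ. Press.

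LEOBACHER, G., PILLICHSHAMMER, F. and SCHELL, T. (2015). Construction algorithms for plane nets in base $b$. arXiv:1506.03201.

LOH, W.-L. (2003). On the asymptotic distribution of scrambled net quadrature. *Ann. Statist.* **31** 1282–1324.

NOURDIN, I. and PECCATI, G. (2015). The optimal fourth moment theorem. *Proc. Amer. Math. Soc.* **143** 3123–3133.

NUALART, D. and PECCATI, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.* **33** 177–193.

O'DONNELL, R. (2014). *Analysis of Boolean Functions.* Cambridge Univ. Press.

OWEN, A. B. (1995). Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. *Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing. Lecture Notes in Statist.* **106** 299–317. Springer, New York.

OWEN, A. B. (1997a). Monte Carlo variance of scrambled net quadrature. *SIAM J. Numer. Anal.* **34** 1884–1910.

OWEN, A. B. (1997b). Scrambled net variance for integrals of smooth functions. *Ann. Statist.* **25** 1541–1562.

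OWEN, A. B. (2008). Local antithetic sampling with scrambled nets. *Ann. Statist.* **36** 2319–2343.

OWEN, A. B. (2025). Error estimation for quasi-Monte Carlo. arXiv:2501.00150.

OWEN, A. B. (2026). Randomized quasi-Monte Carlo integration. arXiv:2608.17143.

PAN, Z. and OWEN, A. B. (2024). Skewness of a randomized quasi-Monte Carlo estimate. arXiv:2405.06136.

TEZUKA, S. (1993). Polynomial arithmetic analogue of Halton sequences. *ACM Trans. Model. Comput. Simul.* **3** 99–107.
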